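# Limits of Greedy Expansion: ExKMC on Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** ExKMC explains a $k$-means clustering by greedily growing a threshold tree against fixed reference centers. Its authors asked for convergence guarantees under a Gaussian mixture model. We give a negative answer. Run on any Gaussian mixture distribution with nonsingular diagonal covariances, with reference centers that pairwise differ in at least two coordinates, ExKMC stays bounded away from the reference clustering.

The loss can match the worst-case guarantee. We construct $k$ well-separated spherical Gaussians on which ExKMC with the IMM base tree has approximation ratio $\Omega(k^2)$ for *every* number of leaves, although a tree with $k$ leaves has constant ratio. On $n$ samples, where $k^8\le n\le e^k$, the bound persists for $\Omega(n/\log k)$ leaves. Finally, for the balanced mixture of two standard Gaussians with means $\pm(a,\dots,a)\in\mathbb R^d$ and fixed $a$, we show that the relative excess cost with $k'$ leaves is $\exp(-(a+o(1))\sqrt{8\ln\min\{k',d\}})$.

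## 1 Introduction

A threshold tree explains a cluster assignment through a few comparisons, each involving one feature. Dasgupta, Frost, Moshkovitz, and Rashtchian [2] gave an algorithm, IMM, whose tree has $k$ leaves and approximates the $k$-means cost within $O(k^2)$. Frost, Moshkovitz, and Rashtchian [7] then proposed to buy accuracy with additional leaves. Their algorithm, ExKMC, fixes $k$ reference centers and repeatedly makes the split that most reduces a surrogate cost.

They prove that the surrogate cost never increases, that the $O(k^2)$ ratio therefore holds at every size, and that $n$ leaves reproduce the reference clustering of $n$ points. In their experiments, $4k$ leaves are usually enough to come close. To account for this gap, they ask for convergence guarantees on separated data or on Gaussian mixtures.

We show that the Gaussian assumption does not provide such a guarantee. The reason lies in the surrogate cost. A split has value only if it changes a label immediately, so a leaf can contain many wrongly labeled points and yet offer no gain. Meanwhile, the tails of a spherical mixture always offer a tiny gain somewhere else, and the algorithm spends its budget there.

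### 1.1 Related Work

With exactly $k$ leaves, the best possible worst-case ratio is $\Omega(k)$ [4] and $O(k\log\log k)$ [8]. Makarychev and Shan [11] achieve $O(\delta^{-1}\log^2k\log\log k)$ with $(1+\delta)k$ leaves in expectation.

The closest earlier result is also in [11]. It is a purpose-built finite dataset on which greedy expansion has ratio $\widetilde\Omega(k^2)$ in this bi-criteria regime. The plan of inducing IMM to make mistakes that expansion fails to repair is theirs. Our Theorem 2 removes the logarithmic losses, allows any number of leaves (nearly $n$ on samples), and uses spherical Gaussian clusters. Fleissner, Vankadara, and Ghoshdastidar [5] show that ExKMC started from the *empty* tree has unbounded ratio at $k$ leaves. Mixture models are studied in [6], for $k$-medians and kernel clustering with exactly $k$ leaves.

It is classical that splitting by misclassification error can stall, and that strictly concave impurities behave better [1, 10]. We use such an impurity inside a potential function. Hann-Caruthers, Martynov, and Tamuz [9] prove that in sequential social learning with Gaussian signals, the public log-likelihood ratio grows like $\sqrt{\log t}$. One branch of the ExKMC tree turns out to follow essentially their recursion, which underlies the lower bound in Theorem 3.

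### 1.2 Our contributions

**No convergence.** ExKMC fails to converge on every Gaussian mixture distribution with nonsingular diagonal covariances, from every base tree, provided any two reference centers differ in at least two coordinates. The same holds for all nonsingular covariances if the algorithm stops when no split has positive gain.

**Tightness at every size.** With the IMM base tree, the $O(k^2)$ ratio of [7] cannot be improved for any number of leaves, even on equally weighted, well-separated spherical Gaussians. On samples, their bound of $n$ leaves is tight up to a factor $O(\log k)$, even for the modest goal of ratio $o(k^2)$.

**The rate for two Gaussians.** For means $\pm(a,\dots,a)$, we determine the excess cost, including the constant in the exponent. ExKMC needs superpolynomially many leaves in $1/\varepsilon$ to reach ratio $1+\varepsilon$. A majority vote needs polynomially many in high dimension.

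## 2 Preliminaries

We treat a dataset as a probability measure $P$ on $\mathbb R^d$, so a finite dataset carries the uniform measure. Given a set $\mathcal M$ of $k\ge2$ reference centers, let $\mathrm{ref}=\mathbb E\min_{c\in\mathcal M}\|x-c\|^2$. The optimal $k$-means cost is $\mathrm{opt}\le\mathrm{ref}$. We write $\Phi$ for the standard normal distribution function and $Q=1-\Phi$.

**Trees and costs.** Each internal node tests $x_i\le\theta$, so each leaf is a box. A *best center* of a set $A$ is a $c\in\mathcal M$ minimizing $\int_A\|x-c\|^2dP$. Equivalently, it is a center nearest to the mean of $A$. The surrogate cost is
$$\widetilde{\mathrm{cost}}(T)=\sum_{\text{leaves }B}\ \min_{c\in\mathcal M}\int_B\|x-c\|^2dP .$$
Leaves with the same label form a cluster, and $\mathrm{cost}(T)$ is the $k$-means cost of these clusters about their own means. If leaves are labeled by best centers, then $\mathrm{cost}(T)\le\widetilde{\mathrm{cost}}(T)$.

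**ExKMC.** The *gain* of a split is the resulting decrease in surrogate cost. Starting from a base tree, ExKMC makes a split of maximum gain until there are $k'$ leaves. It labels leaves by best centers. Our results hold for all ways of breaking ties. We often use the following consequence of the definitions.

> $(\ast)$ A split has zero gain if and only if the two children have a common best center. In that case, every best center of the parent is best for both children.

**IMM.** A node retains the centers in its box, and the points in its box whose nearest center is retained. A cut is *legal* if it leaves a retained center on each side. IMM takes a legal cut that minimizes the *mistakes*, the mass of retained points separated from their nearest center. It recurses until each leaf has one center.

## 3 Our Lower Bounds

We state the results and outline the arguments. Complete proofs are in Appendix A.

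### 3.1 Failure of convergence

**Theorem 1.** *Let $P$ be a finite mixture of Gaussians with nonsingular covariances. Suppose any two reference centers differ in at least two coordinates. Run ExKMC on $P$ from any base tree, with no limit on the number of leaves. Assume either that the covariances are diagonal, or that the run stops when no split has positive gain.*

*Then there is $\varepsilon>0$ such that every tree in the run has surrogate cost at least $\mathrm{ref}+\varepsilon$ and disagrees with the reference clustering on mass at least $\varepsilon$.*

An optimal threshold creates a face whose mean is equidistant from two centers. Part of that face therefore lies on the wrong side of their bisector. We find a branch along which the boxes cannot shrink to measure zero, and the limiting box inherits such a face.

Some condition on the centers is necessary. Two centers that differ in only one coordinate are explained exactly by one cut.

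### 3.2 Example where expansion provably fails to repair IMM

**The trap mixture.** Let $k$ be large and let $m$ be the power of two in $(k/200,k/100]$. Set $d=2m+1$ and $R=k/250$. Define $\tau$ and $\sigma$ by $Q(\tau)=1/k$ and $Q(\sigma)=10/k$. Let $h_1,\dots,h_m\in\{\pm1\}^m$ be the rows of a Hadamard matrix. Write points as $(x_0;\,x_1,\dots,x_m;\,y_1,\dots,y_m)$. The $k$ means $\mu^u$ are:

- one *hub*, $(\sigma;\,0;\,0)$;
- $2m$ *victims*, forming the pairs $(\sigma;\,\tau e_j;\,\pm Rh_j)$ for $j\in[m]$;
- $k-2m-1$ *fillers*, divided as evenly as possible between two chains
$$\big(0;\ 0;\ \pm(\underbrace{t,\dots,t}_{m/2},\underbrace{t-R,\dots,t-R}_{m/2})\big).$$
In each chain, $t$ takes equally spaced values from $0$ to $R$.

The mixture is $P=\frac1k\sum_uP_u$, where $P_u=N(\mu^u,I)$. Its means are pairwise $\Omega(\sqrt d)$ apart.

**Theorem 2.** *There is $\alpha>0$ such that the following holds for all sufficiently large $k$. Take any reference centers $c^u$ with $\|c^u-\mu^u\|\le1/k$. Let $T$ be the output of ExKMC with the IMM base tree and $k'\ge k$ leaves.*

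*(a) On the trap mixture, $\mathrm{ref}=(1+o(1))\,\mathrm{opt}$, and $\mathrm{cost}(T)\ge\alpha k^2\cdot\mathrm{ref}$ for every $k'$.*

*(b) On $n$ independent samples, where $k^8\le n\le e^k$, with probability $1-o(1)$ we have $\mathrm{cost}(T)\ge\alpha k^2\cdot\mathrm{ref}$ for all such centers and all $k'\le\alpha n/\ln k$.*

*In both cases, with probability $1-o(1)$ in (b), some tree with $k$ leaves has cost at most $2\cdot\mathrm{ref}$.*

The fillers make every cut on a $y$-coordinate look expensive to IMM. It therefore removes the victims' centers using the $x$-coordinates, which leaves a constant fraction of each victim in the hub's leaf. Each side of a later cut through the bulk of this leaf contains many victims. By orthogonality, their mean is close to the hub, so the cut has no gain.

### 3.3 The rate for two Gaussians

**Theorem 3.** *Fix $a>0$, and let $\mu=(a,\dots,a)\in\mathbb R^d$ and $P=\frac12N(\mu,I)+\frac12N(-\mu,I)$. Let $T$ be the output of ExKMC with $k'$ leaves, reference centers $\pm\mu$, and either the IMM or the empty base tree. As $M=\min\{k',d\}\to\infty$,*
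$$\frac{\mathrm{cost}(T)}{\mathrm{opt}}-1=\exp\Big(-(a+o(1))\sqrt{8\ln M}\Big).$$
*In contrast, there is $\beta=\beta(a)>0$ such that for $3\le L\le d$, some tree with at most $L$ leaves has ratio $1+O(L^{-\beta})$.*

In particular, for large $d$, a tree with $e^{O(\sqrt{\log d})}$ leaves is better than ExKMC with any number of leaves.

The lower bound follows the branch that keeps its label. As this branch becomes confident, ExKMC asks only whether a new feature is extreme enough to overturn the label. The usual answer carries almost no information. The upper bound uses a potential that accounts for both the impurity and the mass of each leaf.

## 4 Conclusion

Gaussian structure does not by itself explain the empirical success of ExKMC, and it does not improve the worst-case ratio. Our bounds are asymptotic with unoptimized constants, and the gap in Theorem 1 can be very small, so they do not conflict with the experiments in [7]. Two questions remain. Is the factor $\log k$ in Theorem 2(b) necessary? Can a similarly cheap splitting rule, which also rewards splits that change no label, achieve a polynomial rate on all spherical mixtures?

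## A Omitted proofs

### A.1 Failure of convergence

**Claim 1.** *Let $P$ be a finite Gaussian mixture with nonsingular diagonal covariances. Suppose some corner of the bounding box of $\mathcal M$ is not a center. Then every finite tree has a split of positive gain.*

*Proof.* Let $s\in\{\pm1\}^d$ be the sign pattern of that corner. Some leaf $B$ contains $ts$ for all large $t$. Let $c$ be a best center of $B$. Since $c$ is not the corner, there are $i$ and $c'\in\mathcal M$ with $s_ic_i'>s_ic_i$.

Let $q$ be the mean of $B\cap\{s_ix_i>\theta\}$. As $\theta\to\infty$, we have $s_iq_i\to\infty$. The components are product measures, so every other coordinate of $q$ is a convex combination of finitely many fixed numbers. Thus $q$ is eventually closer to $c'$ than to $c$, and $(\ast)$ shows that the split has positive gain. ∎

*Proof of Theorem 1.* If every corner were a center, two centers would differ in exactly one coordinate. So Claim 1 applies in the diagonal case, and under either assumption all splits in the run have positive gain.

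Let $e(T)$ be the mass not labeled by its nearest center. No bisector of two centers is a hyperplane $\{x_i=\theta\}$, so no Voronoi cell is a finite union of boxes, even up to a null set. Hence every finite tree has $e(T)>0$ and $\widetilde{\mathrm{cost}}(T)>\mathrm{ref}$. This settles finite runs.

Consider an infinite run $T_1,T_2,\dots$. Define the integrable functions
$$\gamma_c(x)=\min_{c'\ne c}\|x-c'\|^2-\|x-c\|^2,\qquad \Gamma=\max_c\gamma_c .$$
Note that $\Gamma>0$ almost everywhere. The excess cost of a mislabeled point is at least $\Gamma$ and at most a fixed integrable function. So along any subsequence, $e(T_t)\to0$ if and only if $\widetilde{\mathrm{cost}}(T_t)\to\mathrm{ref}$. Since the surrogate cost is monotone, it suffices to assume $e(T_t)\to0$ and derive a contradiction.

*A branch that does not vanish.* Let $A$ be a leaf of the base tree that is split during the run, and let $c_B$ denote the label of a leaf $B$. Summing over the leaves of $T_t$ inside $A$,
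$$\sum_{B\subseteq A}\int_B\gamma_{c_B}\,dP\ \longrightarrow\ \int_A\Gamma\,dP>0 .$$
So ExKMC creates a leaf $B_1$ with $\int_{B_1}\gamma_c\,dP>0$ for some $c$.

Any set on which $\gamma_c$ has positive integral has $c$ as its only best center. If $B_j$ is split, then by $(\ast)$ its children cannot both have positive integral. Hence one child, $B_{j+1}$, has integral at least that of $B_j$. We obtain a finite or infinite sequence $B_1\supset B_2\supset\cdots$, all labeled $c$. Their intersection $B_\infty$ satisfies $\int_{B_\infty}\gamma_c\,dP>0$, so it is a box with nonempty interior.

*A balanced face.* When $B_j$ is created, its sibling has a best center $c_j\ne c$. The chosen threshold remains optimal if these two labels are held fixed. Let $F_j$ be the face of $B_j$ on the cut, and let $p$ be the density of $P$. Differentiating in the threshold gives
$$\int_{F_j}\big(\|x-c_j\|^2-\|x-c\|^2\big)\,p(x)\,dx=0. \tag{1}$$

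If the sequence is finite, (1) holds for a face $F$ of $B_\infty$ and a center $c'\neq c$. Otherwise, pass to a subsequence on which the coordinate, the side, and $c_j=c'$ are constant. The thresholds move inward and converge to a finite endpoint of $B_\infty$. Dominated convergence again gives (1) for a face $F$ of $B_\infty$.

The affine function $\|x-c'\|^2-\|x-c\|^2$ is not constant on $F$, because $c-c'$ has two nonzero coordinates. By (1) it is negative somewhere on $F$, and hence on a nonempty open subset of $B_\infty$. That subset keeps the wrong label $c$ forever, contradicting $e(T_t)\to0$. ∎

### A.2 The trap mixture

Asymptotic notation here refers to $k\to\infty$. The estimate $Q(t)\sim e^{-t^2/2}/(t\sqrt{2\pi})$ gives the following facts.

- We have $\sigma<\tau=O(\sqrt{\log k})$, $\sigma\to\infty$, and $e^{\tau^2/2}=o(k)$.
- Shifting $\sigma$ or $\tau$ by $O(1/k)$ changes $Q$ by a factor $1+o(1)$.
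- If $Q(\theta)=O(1/k)$, then $\theta\ge\tau-o(1)$.

There are at least $0.97k$ fillers, and the spacing of $t$ in each chain lies in $[1/125,1/120]$. Thus means in the same chain are at least $\sqrt m/125$ apart. All other pairs of means are $\Omega(R\sqrt m)$ apart.

Tag each point with its component, and write it as $\mu^u+z$. Call it *exceptional* if $\|z\|>3\sqrt k$, or if $\langle z,\mu^{u'}-\mu^u\rangle\ge\frac14\|\mu^{u'}-\mu^u\|^2$ for some $u'\ne u$. This has probability $e^{-\Omega(k)}$. Every other point has nearest center $c^u$. It follows that $\mathrm{ref}=(1+o(1))d$ on $P$.

For any point $q$, we have $\|\mu^u+z-q\|^2\ge\|z\|^2-\langle z,e\rangle^2$, where $e$ is a unit vector along $q-\mu^u$. The maximum of $k$ squared standard normals has expectation $O(\log k)$. Hence $\mathrm{opt}\ge d-O(\log k)$, and $\mathrm{ref}=(1+o(1))\,\mathrm{opt}$ on $P$.

**Proposition 1** (Vapnik–Chervonenkis; [3, Theorem 12.5]). *Suppose a class of sets induces at most $\Pi$ subsets on any $n$ points. Then, except with probability $8\Pi e^{-n\epsilon^2/32}$, every set in the class has empirical mass within $\epsilon$ of its true mass.*

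In case (b), we condition on two events of probability $1-o(1)$.

- **(S1)** Every sample has $\|z\|\le3\sqrt k$, at most a $k^{-3}$ fraction are exceptional, and the average of $\|z\|^2$ is $(1+o(1))d$.
- **(S2)** For every box $A$ and component $u$, the fraction of samples that come from $u$ and lie in $A$ is within $k^{-3}$ of $P_u(A)/k$.

For (S1), use $\Pr[\|z\|>3\sqrt k]\le e^{-2k}$ and the inequalities of Markov and Chebyshev. For (S2), use Proposition 1 with $\Pi\le k(n+1)^{2d}$ and $n\ge k^8$. By (S1), $\mathrm{ref}=(1+o(1))d$ on the sample too.

**Claim 2.** *In both cases, the IMM leaf of the hub is*
$$B_0=\{x_0>\theta_0,\ \ x_j\le\theta_j\text{ for all }j\in[m]\},$$
*where $Q(\theta_0)\le12/k$, $\theta_0\le\sigma+1/k$, $Q(\theta_j)\le5/k$, and $\theta_j\le\tau+1/k$.*

*Proof.* Count mistakes in units of $1/k$. Up to an additive $o(1)$, the count at a node with box $B$ is
$$\sum_{u\text{ retained}}P_u\big(B\cap\{\text{side not containing }c^u\}\big).$$

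Follow the hub from the root. Let $r_j\in\{0,1,2\}$ be the number of victims removed from pair $j$. We maintain this invariant: the node retains all fillers, and its box is $\{x_j\le\theta_j\text{ for all }j\in[m]\}$, where $Q(\theta_j)\le2.5r_j/k$, and $\theta_j\le\tau+1/k$ if $r_j>0$. Initially $\theta_j=\infty$.

Under the invariant, each filler has probability at least $1-5m/k\ge0.95$ in the box. These probabilities sum to at least $0.92k$. The legal cuts are of four kinds.

1. A cut on $y_l$ has $|\theta|\le R+1/k$. At least 100 fillers have $y_l$-mean within 1 of $\theta$. It makes at least $95\,Q(1)>15$ mistakes.
2. A cut on $x_0$ or $x_j$ with $|\theta|\le1/k$ makes $\Omega(k)$ mistakes.
3. Any other cut on $x_0$ has $1/k<\theta\le\sigma+1/k$. It makes at least $0.92k\,Q(\theta)>9$ mistakes.
4. Any other cut on $x_j$ has $1/k<\theta\le\tau+1/k$. It removes one or two victims of pair $j$ and no other center. It makes at least $0.92k\,(Q(\theta)-Q(\theta_j))$ mistakes.

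While a victim of some pair $j$ remains, the cut $x_j\le\tau-2/k$ is legal. It makes at most $2\cdot\frac12+kQ(\tau-2/k)=2+o(1)$ mistakes. So IMM chooses a cut of the fourth kind with at most $2+o(1)$ mistakes, which preserves the invariant.

Once no victim remains, there is no cut of the fourth kind. The cut $x_0\le\sigma-2/k$ makes at most $10.5+o(1)$ mistakes. So IMM chooses a cut of the third kind with $Q(\theta_0)\le12/k$. This isolates the hub. ∎

Write $V(A)=\sum_{\text{victims }v}P_v(A)$ and $F(A)=\sum_{\text{fillers }u}P_u(A)$. Claim 2 gives $\theta_j\ge\tau-o(1)$ and $\theta_0\ge\sigma-o(1)$. Each victim therefore has $P_v(B_0)\ge0.95(\frac12-o(1))^2\ge\frac15$, and
$$V_0:=V(B_0)\ge k/500 .$$
Call a box $B\subseteq B_0$ *intact* if $V(B)\ge0.9V_0$.

**Claim 3.** *A tree with an intact leaf has cost $\Omega(k^3)$.*

*Proof.* Let $q$ be the mean of the cluster containing the leaf. Victims are pairwise at least $R\sqrt{2m}$ apart, so all but one satisfy $\|\mu^v-q\|^2\ge R^2m/2$. Use $\|\mu^v+z-q\|^2\ge\frac12\|\mu^v-q\|^2-\|z\|^2$, together with (S1) and (S2) in case (b). The cost is at least
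$$\frac{0.9V_0-2}{k}\cdot\frac{R^2m}{4}-(1+o(1))d=\Omega(k^3).\qquad∎$$

**Claim 4.** *There is $\delta_k\to0$ such that, if $A$ is either side of any split of an intact box $B$, then $P_v(A)+F(A)\le\delta_kV(A)$ for every victim $v$.*

*Proof.* Let $I$ be the interval of $A$ in the split coordinate, and let $\nu_t=N(t,1)$. Then $P_u(A)=p_u\nu_t(I)$. Here $t$ is that coordinate of $\mu^u$, and $p_u\in[P_u(B),1]$ is the probability of the other constraints of $B$. Unless the split is on $x_0$, each filler has $p_u\le Q(\theta_0)\le12/k$.

*Split on $x_0$.* We have $V(A)\ge0.9V_0\,\nu_\sigma(I)$ and $P_v(A)\le\nu_\sigma(I)$. Since $I\subseteq(\sigma-1,\infty)$,
$$F(A)\le k\nu_0(I)\le ke^{\sigma-\sigma^2/2}\nu_\sigma(I)=o(k)\,\nu_\sigma(I).$$

*Split on $x_j$.* We have $V(A)\ge(0.9V_0-2)\nu_0(I)$ and $F(A)\le12\nu_0(I)$. Since $I\subseteq(-\infty,\tau+1/k]$,
$$P_v(A)\le e^{\tau^2/2+\tau/k}\nu_0(I)=o(k)\,\nu_0(I).$$

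*Split on $y_l$.* The victims with $y_l$-mean $R$ contribute exactly $V_0/2$ to $V(B_0)$, and half of this lies above $R$. The symmetric statement holds for $-R$. As $B$ is intact, its $y_l$-interval contains $[-R,R]$.

By symmetry, let $I$ be the upper part of that interval. Then $I$ lies above $R$ or contains $R$. In either case, $\nu_t(I)\le2\nu_R(I)$ for all $t\le R$. In the first case this follows by comparing densities. In the second, it follows from $\nu_R(I)\ge\nu_0([0,|I|/2])\ge\nu_t(I)/2$. Therefore $P_v(A)+F(A)\le26\nu_R(I)$, while $V(A)\ge0.4V_0\,\nu_R(I)$.

Since $V_0=\Omega(k)$, the claim follows in all three cases. ∎

**Claim 5.** *Let $A$ be a set of data over which the mean of $z$ has norm at most $k$. Suppose that, for each victim $v$, at most $1/25$ of the mass of $A$ comes from $v$ and the fillers together. Then the hub's center is the only best center of $A$.*

*Proof.* Let $s_v$ be the share of victim $v$. By orthogonality, the victims contribute to the $y$-part of the mean a vector of norm at most $R\sqrt m\,(\sum_vs_v^2)^{1/2}\le R\sqrt m/5$. The fillers contribute at most $R\sqrt m/25$. The noise and the $x$-coordinates contribute $O(k)=o(R\sqrt m)$.

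So the mean of $A$ is within $(0.24+o(1))R\sqrt m$ of the hub. Every other $\mu^u$ is at least $R\sqrt m/2$ from the hub. ∎

*Proof of Theorem 2(a).* Let $K=B_0\cap[-2R,2R]^d$. Then $V(K)=V_0-o(1)$. By Claim 3 and $\mathrm{ref}=O(k)$, it suffices to show that $K$ always lies in one leaf.

Suppose $K\subseteq B\subseteq B_0$, and let $A$ be either side of a split of $B$ with $|\theta|\le2R$. Conditioning a unit-variance Gaussian on an interval at distance $\Delta$ from its mean moves the mean by at most $\Delta+1$. For each component, we have $\Delta\le3R$ in the split coordinate. Among the other coordinates, $\Delta\le\sigma+1$ in $x_0$ and $\Delta\le1$ elsewhere. So the mean of $z$ over $A$ has norm at most $3R+O(\sqrt k)\le k$. By Claims 4 and 5 and $(\ast)$, this split has zero gain.

No center is maximal in both $x_1$ and $x_2$. By Claim 1, ExKMC therefore makes only splits of positive gain. Any split it makes in $B$ has $|\theta|>2R$, and leaves $K$ inside one child. ∎

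*Proof of Theorem 2(b).* We need one more uniform estimate. A list of axis-parallel halfspaces $H_1,\dots,H_t$ defines pieces $H_i\setminus\bigcup_{j<i}H_j$. Give each piece a *mark*, which is a set of components: none, all, or one victim together with the fillers. The resulting *marked set* consists of the tagged points that lie in a piece and come from a component in its mark.

On $n$ tagged points, a marked set is determined by the directions of the halfspaces, the marks, and the number of points in each piece. There are at most $k$ directions and at most $k$ marks, so $\Pi\le k^{2t}\binom{n+t}{t}$. For $t=\lfloor2\alpha n/\ln k\rfloor$, this gives $\ln\Pi\le(4\alpha+o(1))n$. Shorter lists can be padded using empty marks. Let $\epsilon=10^{-6}$ and take $\alpha$ small enough. By Proposition 1, the following has probability $1-o(1)$.

- **(S3)** Every marked set with at most $t$ halfspaces has empirical mass within $\epsilon$ of its true mass.

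Next, an intact leaf always has a split of positive gain. By (S1) and (S2), its samples with the largest and smallest $y_1$ satisfy $y_1\ge R-3\sqrt k$ and $y_1\le-R+3\sqrt k$, respectively. Each is within $3\sqrt k+1$ of a center, so they have no common nearest center. Almost surely, each can be cut off alone. By $(\ast)$, one of these two splits has positive gain. So ExKMC makes only splits of positive gain as long as an intact leaf exists.

Now suppose $B_0\supset\dots\supset B_{i-1}$ are intact nodes along a branch, and ExKMC splits $B_{i-1}$. By $(\ast)$, one child $A_i$ violates the hypothesis of Claim 5. The noise condition holds by (S1). Hence, for some victim $v_i$, more than $1/25$ of the samples in $A_i$ come from $v_i$ and the fillers. Let $B_i$ be the other child. We show that it is intact.

List the $m+1$ halfspaces whose removal leaves $B_0$, with empty marks, followed by those that cut off $A_1,\dots,A_i$. The list has length at most $2k'\le t$. Mark each $A_j$ with $v_j$ and the fillers. By Claim 4, this marked set has true mass at most $\delta_k$. By (S3), $\bigcup_jA_j$ has empirical mass at most $25(\delta_k+\epsilon)$.

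Applying (S3) again with full marks on the $A_j$, their union has true mass at most $25\delta_k+26\epsilon<10^{-4}$. Therefore
$$V(B_i)\ge V_0-10^{-4}k\ge0.9V_0 .$$
By induction, the output has an intact leaf, and Claim 3 applies. ∎

*A good tree with $k$ leaves.* Cut $y_1$ at $\pm R/4$ and $\pm3R/4$. In the middle slab and the two outer slabs, also cut $y_m$ at $\pm R/2$. The means in each resulting cell are the hub alone, or only victims, or consecutive fillers of one chain. Separate victims by cuts $y_l\le0$. Separate consecutive fillers by cutting $y_1$ midway between them. This gives $k$ leaves with one mean each. Make each leaf a cluster.

Consider a point with $\|z\|_\infty<R/10$. If it comes from the hub or a victim, it reaches the leaf of its own mean. If it comes from a filler with parameter $t$, it reaches a filler of the same chain with parameter $t'$, where $|t-t'|\le\zeta:=|z_{y_1}|+1/120$. In all cases, its squared distance to the mean $\mu^u$ in its leaf is at most
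$$\|z\|^2+2\zeta\,\Big|\sum_lz_{y_l}\Big|+m\zeta^2 .$$
This variable has expectation at most $d+O(\sqrt m)+1.02m\le1.6d$ and second moment $O(k^2)$.

The remaining points have probability $e^{-\Omega(k^2)}$ and contribute $o(1)$ in case (a). They do not occur in case (b), by (S1). Using Chebyshev's inequality in case (b), the cost is at most $(1.6+o(1))d\le2\cdot\mathrm{ref}$. This completes the proof of Theorem 2. ∎

### A.3 Two Gaussians

Constants here may depend on $a$, and $M$ is large. Write $x=\xi\mu+z$ with $\xi=\pm1$. Let $P_\pm$ be the two components and let $S=\sum_ix_i$. For a box $B$, define
$$w=P(B),\qquad \pi=\Pr[\xi=-1\mid B],\qquad e^{-\lambda}=\min\{\pi,1-\pi\},\qquad D=\frac{\mathbb E[S\mathbf 1_B]}{ad}.$$

The surrogate cost equals a constant minus $2a^2d\sum_B|D(B)|$. A split therefore has gain $4a^2d\cdot G$, where $G=\min\{|D_1|,|D_2|\}$ if the children's values $D_1,D_2$ have opposite signs, and $G=0$ otherwise. By Claim 1, every split in the run has $G>0$.

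Let $\mathrm{err}(T)=\sum_Bwe^{-\lambda}$. We have $d-2\le\mathrm{opt}\le d$, where the lower bound follows by projecting orthogonally to the two optimal centers. Moreover, for every leaf $B$ of a tree $T$ labeled by best centers,
$$d-4+\tfrac12a^2d\,w(B)e^{-\lambda(B)}\le\mathrm{cost}(T)\le\widetilde{\mathrm{cost}}(T)\le d+4a\sqrt d+4a^2d\,\mathrm{err}(T).\tag{2}$$

For the last inequality, label each leaf by its more likely component and expand the square. For the first, the directions orthogonal to $\mu$ and both cluster means contribute at least $d-3$. Along $\mu$, one of $\pm\mu$ is at least $\|\mu\|$ from the mean of the cluster containing $B$. The points of that component in $B$ contribute at least $\frac12\|\mu\|^2we^{-\lambda}-1$ in this direction.

*The comparison tree.* Query the signs of $h=\lfloor\log_2L\rfloor$ coordinates. By Hoeffding's inequality, their majority errs with probability at most $\exp(-2h(\Phi(a)-\frac12)^2)$. Together with (2) and $L\le d$, this gives ratio $1+O(L^{-\beta})$.

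*Proof of the lower bound in Theorem 3.* Condition on $x\in\prod_jI_j$, where each $I_j$ is an interval or a point. The conditional mean of $S$ is
$$\sum_j\big((1-\pi)m_j^++\pi m_j^-\big),$$
where $m_j^\pm$ is the mean of $N(\pm a,1)$ conditioned on $I_j$. The likelihood ratio $e^{2ax_j}$ is increasing. Hence $m_j^+\ge m_j^-$, and moving an endpoint of $I_j$ upward lowers $\pi$ while raising $m_j^\pm$. So the conditional mean of $S$ is nondecreasing in all endpoints.

For an orthant $B=\prod_j(t_j,\infty)$ with $t_j\ge-\infty$, let
$$g_i(t)=\mathbb E[S\mid x_i=t,\ x_j>t_j\text{ for all }j\ne i].$$
This function is continuous and strictly increasing, with a unique zero. Call $B\neq\mathbb R^d$ *settled* if $g_i(t_i)\ge0$ whenever $t_i$ is finite.

Both base trees lead to a first cut at threshold $0$, which by symmetry is the zero of $g_i$ at the root. For the empty tree, this threshold maximizes $G$. For IMM, the derivative of the mistakes has the sign of $2\Pr[S>0\mid x_i=\theta]-1$, which is the sign of $\theta$. So the right child of the root is settled.

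A settled orthant has $D>0$. A cut on a coordinate with finite $t_i$ gives two children with $D>0$, and so has no gain. A cut on an unused coordinate has $G=\max\{0,-D(\text{left child})\}$, which is maximized exactly at the zero of $g_i$. By monotonicity, its right child is again settled.

Thus the output contains a branch $\mathbb R^d=B_0\supset\dots\supset B_s$ ending in a leaf, with $s\le M$. Each $B_{j+1}$ adds to $B_j$ a constraint $x_i>\theta_j$ on a new coordinate, where $g_i(\theta_j)=0$.

Let $\ell_j=\ln(P_+(B_j)/P_-(B_j))$. Then $\ell_0=0$ and $\ell_{j+1}-\ell_j=v_j-u_j>0$, where
$$u_j=-\ln Q(\theta_j-a),\qquad v_j=-\ln Q(\theta_j+a).$$
On an orthant $m^\pm\ge\pm a$, so $g_i(t)\ge t+a(d-1)\tanh(\ell_j/2+at)$. If $\ell_j\le a^2(d-1)$, this is positive at $t=(1-\ell_j/2)/a$. In that case
$$\theta_j\le(1-\ell_j/2)/a\le1/a. \tag{3}$$

There is a constant $C$ such that, whenever $\theta_j\le1/a$,
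$$v_j\le C\,\Phi(\theta_j+a),\qquad u_j\le Ce^{2a\theta_j}(v_j-u_j).\tag{4}$$
Indeed, as $\theta\to-\infty$ we have $u\sim\Phi(\theta-a)$ and $v\sim\Phi(\theta+a)$, while $\Phi(\theta-a)\le e^{2a\theta}\Phi(\theta+a)$. Continuity handles the remaining compact range.

Put $\ell^*=a\sqrt{8\ln M}+2a^2+2$, so that $\ell^*+2C\le a^2(d-1)$. By (3) and (4), each increment of $\ell_j$ is at most $C$. Once $\ell_j\ge\ell^*$, we have $\theta_j+a\le-\sqrt{2\ln M}$, and the increment is at most $C/M$. By induction, $\ell_j\le\ell^*+2C$ for all $j\le s$, and (3) applies throughout. Consequently
$$-\ln P_+(B_s)=\sum_ju_j\le Ce^2\sum_je^{-\ell_j}(\ell_{j+1}-\ell_j)\le Ce^{2+C}.$$
So $B_s$ has $we^{-\lambda}=\frac12P_+(B_s)e^{-\ell_s}=\Omega(e^{-a\sqrt{8\ln M}})$. The lower bound follows from (2), because $4/d\le4/M$ is negligible. ∎

For the upper bound, let $N=\lfloor M/\ln M\rfloor$ and $\rho=\sqrt{2N/(a^2d)}=o(1)$. By Cauchy–Schwarz, $|D-w(1-2\pi)|\le\sqrt{w/(a^2d)}$. Hence any box with $|D|\ge1/N$ has $w\ge1/(2N)$. Every box with $w\ge1/(2N)$ satisfies
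$$|D-w(1-2\pi)|\le\rho w,\qquad |D|\le2w. \tag{5}$$
Let $\psi(\lambda)=\exp(-(\lambda+C_0)^2/(8a^2))$ for a sufficiently large constant $C_0$.

**Claim 6.** *A leaf with an unused coordinate and $w\psi(\lambda)\ge1/N$ has a split with $G\ge w\psi(\lambda)$.*

*Proof.* By symmetry, assume $\pi=e^{-\lambda}$. Cut the unused coordinate at $-(\lambda+1)/(2a)$. In the left child, the odds of $\xi=-1$ are multiplied by at least $e^{\lambda+1}$. So they are at least $e$, and $1-2\pi_1\le-0.46$.

Since $Q(t)\ge e^{-(t+2)^2/2}$ for $t\ge0$, the left child has mass
$$w_1\ge we^{-\lambda}\,Q\Big(\frac{\lambda+1}{2a}\Big)\ge4w\psi(\lambda).$$
By (5), $D_1\le-0.4w_1$. If $\pi\le1/3$, then $D\ge0$. Otherwise $w_1=\Omega(w)$, and $D\ge-\rho w\ge-0.1w_1$. In both cases $D_2=D-D_1\ge0.3w_1$. Hence $G\ge0.3w_1\ge w\psi(\lambda)$. ∎

*Proof of the upper bound in Theorem 3.* Each split increases $\sum_B|D(B)|$ by $2G$, and this sum is at most $\mathbb E|S|/(ad)\le2$. Starting from the two-leaf tree, let $T^*$ be the first tree in the run in which every split has $G<1/N$. It has at most $N+2<M$ leaves. So it precedes the output, and up to this time every leaf has an unused coordinate. By Claim 6 and greediness:

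- every split made between the two-leaf tree and $T^*$ has $G\ge\max\{1/N,\ w\psi(\lambda)\}$;
- every leaf of $T^*$ has $w\psi(\lambda)<1/N$.

Fix $\delta\in(0,1/2)$ and let $b=(1-2\delta)a\sqrt8$. For a constant $H\ge b^2$ chosen below, define
$$\phi(\pi)=\pi^\delta+(1-\pi)^\delta\in[1,2],\qquad W(w)=e^{b\sqrt{H+\ln(1/w)}},\qquad \Psi(T)=\sum_Bw\,W(w)\,\phi(\pi).$$
We show that none of these splits increases $\Psi$.

Let the children have masses $r_1w$ and $r_2w$. By (5), $r_i\ge\psi(\lambda)/2$. The ratios $\omega_i=W(r_iw)/W(w)$ satisfy
$$1\le\omega_i\le\min\Big\{e^{b\sqrt{\ln(1/r_i)}},\ r_i^{-b/(2\sqrt H)}\Big\}.$$
The change in $\Psi$, divided by $wW(w)$, is at most
$$2\sum_ir_i(\omega_i-1)-J,\qquad\text{where}\quad J=\phi(\pi)-\sum_ir_i\phi(\pi_i)=\sum_ir_i\int_\pi^{\pi_i}(\pi_i-t)\,|\phi''(t)|\,dt. \tag{6}$$
Both integrals are nonnegative, and $|\phi''(t)|\ge\delta(1-\delta)t^{\delta-2}$.

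*Large $\lambda$.* Suppose $\lambda\ge\ln6$, and by symmetry let $\pi=e^{-\lambda}$. Let child 1 be the one with $D_1<0$. By (5), $\pi_1\ge1/3$. Restricting its integral to $[\pi,3\pi/2]$ gives $J\ge c_\delta r_1e^{(1-\delta)\lambda}$ for a constant $c_\delta>0$.

On the other hand, $\omega_2\le1/r_2$, so $r_2(\omega_2-1)\le r_1$. Thus
$$2\sum_ir_i(\omega_i-1)\le2r_1\omega_1\le2r_1e^{b\sqrt{\ln(2/\psi(\lambda))}}\le C'r_1e^{(1-2\delta)\lambda},$$
where $C'$ does not depend on $H$. So (6) is nonpositive for $\lambda\ge\Lambda$, for some $\Lambda$ depending only on $a$ and $\delta$.

*Bounded $\lambda$.* Suppose $\lambda<\Lambda$, and put $\eta=\psi(\Lambda)$. Then $r_1,r_2\ge\eta/2$. The children have $|D_i|\ge\eta w$ with opposite signs, so (5) gives $|\pi_1-\pi_2|\ge\eta-\rho\ge\eta/2$. Hence
$$J\ge\tfrac12\delta(1-\delta)\,r_1r_2(\pi_1-\pi_2)^2$$
is at least a positive constant independent of $H$. Since $\omega_i\le(\eta/2)^{-b/(2\sqrt H)}$, a sufficiently large $H$ makes (6) nonpositive.

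It follows that $\Psi(T^*)\le2W(1/2)=O(1)$. At each leaf of $T^*$, the inequality $w\psi(\lambda)<1/N$ gives
$$\sqrt{\ln N}\le\sqrt{\ln(1/w)}+\frac{\lambda+C_0}{a\sqrt8}.$$
Multiplying by $b\le a\sqrt8$ yields $e^{-\lambda}\le e^{C_0}W(w)e^{-b\sqrt{\ln N}}$. Summing over the leaves,
$$\mathrm{err}(T^*)\le e^{C_0}\,\Psi(T^*)\,e^{-b\sqrt{\ln N}}=O\big(e^{-b\sqrt{\ln N}}\big).$$

The output $T$ satisfies $\mathrm{cost}(T)\le\widetilde{\mathrm{cost}}(T)\le\widetilde{\mathrm{cost}}(T^*)$. By (2), its relative excess cost is $O(e^{-b\sqrt{\ln N}}+M^{-1/2})$. Since $\ln N\sim\ln M$ and $\delta$ can be arbitrarily small, the upper bound follows. ∎
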